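# A square-root batch size threshold for beating SGD in isotropic matrix regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Paquette and Agarwala compare Muon with SGD on a noiseless matrix regression problem whose per-sample gradients have rank one. We ask how much any optimizer can gain over SGD on this problem, for isotropic Gaussian data, a Gaussian teacher, and a weight matrix with both sides of order $N$. The optimizer has unlimited memory and computation, and sees one exact gradient for each fresh batch of size $B$. For $B\ge\sqrt N\log^{15}N$, we prove that tuned SGD has the optimal convergence exponent up to a factor $1+O(1/\log N)$. In this range no normalization, momentum or preconditioner gives a leading-order speedup. For $B=\lceil N^\beta\rceil$ with $0\le\beta<1/2$, the optimal exponent is $(1-2\beta+o(1))\log N$ times that of SGD, and least squares on the singular triples of the gradients approaches it. The threshold is therefore $\sqrt N$ up to logarithmic factors, far below the batch size at which the gradient has full rank.

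## 1. Introduction

Optimizers such as Muon [10] and Shampoo [8] treat the gradient of a layer as a matrix. To study when this helps, Wang, Paquette and Agarwala [19] introduced a regression problem in which each sample contributes a rank-one gradient, as in a fully connected layer. For isotropic data and width $N$, they analyze SGD and Muon at batch sizes $B\asymp N$ and $B\asymp N^2$. They argue that Frobenius normalization reduces Muon to normalized SGD in the limit, and they suggest changing the normalization. How much could a new normalization, or any other use of the gradients, gain?

Statistical lower bounds do not answer this question, since order $N^2$ raw samples determine the teacher exactly. Any obstruction must come from the information lost when rank-one terms are added. This loss is not obvious: for $B<N$, the gradient reveals the exact spans of the input and output vectors in its batch.

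We show that the loss nevertheless makes SGD asymptotically optimal once $B$ exceeds $\sqrt N$ by a polylogarithmic factor. For $B=N^\beta$ below this scale, we find the optimal speedup with its leading constant. These statements assume Gaussian data, a Gaussian teacher, comparable matrix dimensions, and one gradient per fresh batch. The main idea is that two samples whose residuals agree to relative precision $N^{-1/2}$ can be rotated into each other almost undetectably. We measure the entropy created by many such rotations.

The closest work is by Paquette et al. [14], who study the same model. They derive deterministic dynamics for spectral functions of a momentum buffer in the proportional limit, and find that whitening does not help on isotropic data. Our lower bounds cover all gradient algorithms and all horizons. Other lower bounds in the Muon literature concern worst-case nonconvex objectives [9, 20] or restricted classes of updates [7]. The optimality theory of [4] treats a fixed number of matrix-vector iterations. Lower bounds for noiseless vector regression restrict the learner's memory [13, 16], which we do not.

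Several ingredients have precedents. Summing information over oracle calls is standard [15]. Recovering samples from minibatch gradients is studied in [1, 6], and [6] starts from the ambiguity of a low-rank factorization. The scale $\sqrt N$ is analogous to the localization threshold of the Rosenzweig–Porter model [11], though we use no result about that model.

Sections 2 and 3 define the problem and the algorithms. Section 4 states the results, and Section 5 discusses their limits. All proofs are in the appendices.

## 2. Preliminaries

Let $x_{\rm in}\in\mathbb R^{N_{\rm in}}$ and $x_{\rm out}\in\mathbb R^{N_{\rm out}}$ be independent standard Gaussian vectors. For a student $W$ and a teacher $W^\star$, put $\Delta=W-W^\star$. The risk and the minibatch gradient are

$$\mathscr R(W)=\tfrac12\mathbb E(x_{\rm out}^\top\Delta x_{\rm in})^2=\tfrac12\|\Delta\|_{\rm F}^2,\qquad G=\frac1B\sum_{i=1}^B z_i\,x_{\rm out}^{(i)}\otimes x_{\rm in}^{(i)},$$

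where $z_i=\langle x_{\rm out}^{(i)},\Delta x_{\rm in}^{(i)}\rangle$ is the residual. Unless stated otherwise, $W^\star$ has independent standard Gaussian entries, as in [19], and expectations include the teacher. Write

$$N=\min(N_{\rm in},N_{\rm out}),\quad N'=\max(N_{\rm in},N_{\rm out}),\quad d=NN',\quad d'=d+2(N+N')+3.$$

The dimensions are *comparable* if $N'\le KN$ for a fixed $K$. Under this assumption, constants and the meaning of "large $N$" may depend on $K$.

## 3. Optimization Algorithms

### 3.1. Stochastic gradient descent

We have $\mathbb EG=\Delta$ and $\mathbb E\|G\|_{\rm F}^2=(1+d'/B)\|\Delta\|_{\rm F}^2$, which gives the recursion in [19, Theorem 1]. The best step size is $\eta=B/(B+d')$. Starting from $W_0=0$, it yields

$$\mathbb E\mathscr R(W_T)=\frac d2\Big(1+\frac B{d'}\Big)^{-T}.\tag{1}$$

### 3.2. General gradient algorithms

A *gradient algorithm* chooses $W_t$ as any measurable function of $G_1,\dots,G_t$ and an independent random seed. It then receives the gradient $G_{t+1}$ at $W_t$ on a fresh batch. This class contains Adam, Shampoo, and Muon with any momentum, normalization and Newton–Schulz depth. Define

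$$\mathrm{Speedup}=\frac{1}{\log(1+B/d')}\ \sup_{\text{algorithms}}\ \limsup_{T\to\infty}\Big(-\frac1T\log\mathbb E\mathscr R(W_T)\Big).$$

By (1), this is at least one.

### 3.3. Spectral least squares

Our small-batch algorithm holds $W$ fixed for an epoch. It treats each well-separated singular triple of each gradient as an approximate sample and solves the resulting least-squares problem. Fresh gradients then correct the poorly determined directions. Appendix A gives pseudocode.

## 4. Main results

The first bound holds for every shape, batch size and horizon.

**Theorem 1 (Lower bound at every batch size)** *There is an absolute constant $C$ such that, for $d\ge2$ and all $B,T\ge1$, every gradient algorithm satisfies*

$$\mathbb E\mathscr R(W_T)\ge\frac{d-1}2\exp\Big(-\frac{BT}{d-1}\Big[\log\Big(1+\frac N{B^2}\Big)+C\Big]\Big).$$

Slightly above $\sqrt N$, the exponent matches (1), including its constant.

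**Theorem 2 (Optimality of SGD)** *For comparable dimensions, large $N$, all $B\ge\sqrt N\log^{15}N$ and all $T\ge1$, every gradient algorithm satisfies*

$$\mathbb E\mathscr R(W_T)\ge\Big(1-\frac C{\sqrt N}\Big)\frac d2\Big(1+\frac Bd\Big)^{-(1+C/\log N)T}.$$

This covers both the batch-fan regime $B\asymp N$ and the large batch regime $B\asymp d$ of [19]. In both, when $BT=O(d)$, the risk (1) is within a factor $1+o(1)$ of the best possible.

Below $\sqrt N$, the logarithm in Theorem 1 is needed.

**Theorem 3 (Acceleration at small batch size)** *Fix $\delta\in(0,1/4]$. For comparable dimensions, $N$ large depending on $\delta$, and $B\le\sqrt N/\log^7N$, an epoch of spectral least squares uses at most $(1+4\delta)d$ samples. For every fixed $W$ and $W^\star$, its output satisfies*

$$\mathbb E\mathscr R(W^+)\le C_\delta\,\frac{B^2\log^{12}N}{N}\,\mathscr R(W).$$

Iterating Theorem 3 with arbitrarily small $\delta$, and comparing with Theorems 1 and 2, gives the following.

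**Corollary 4 (Optimal speedup)** *Let $N\to\infty$ with comparable dimensions and $B=\lceil N^\beta\rceil$ for fixed $\beta\ge0$. Then*

$$\mathrm{Speedup}=\begin{cases}(1-2\beta+o(1))\log N,&\beta<1/2,\\ \Theta(1),&\beta=1/2,\\ 1+O(1/\log N),&\beta>1/2.\end{cases}$$

The intuition is as follows. In the bases given by the samples, $BG/\sqrt d$ is $\operatorname{diag}(z_i)$ plus a perturbation with entries of order $N^{-1/2}$. The residuals have spacing of order $1/B$. Singular vectors identify individual samples only while the spacing exceeds the perturbation.

**Remark 5** Suppose the data have invertible covariances $\Sigma_{\rm in},\Sigma_{\rm out}$, and $\Sigma_{\rm out}^{1/2}W^\star\Sigma_{\rm in}^{1/2}$ is standard Gaussian. The substitution $W\mapsto\Sigma_{\rm out}^{1/2}W\Sigma_{\rm in}^{1/2}$ shows that Theorems 1 and 2 hold unchanged. SGD with the Kronecker preconditioner $G\mapsto\Sigma_{\rm out}^{-1}G\Sigma_{\rm in}^{-1}$ [12] attains (1). In the range of Theorem 2, it is therefore optimal to leading order.

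## 5. Discussion

Changing Muon's normalization may preserve its nonlinearity. For a Gaussian teacher, however, it cannot give a leading-order gain over SGD in either regime of [19]. The rank-one structure does permit acceleration, but at much smaller batch sizes and by at most a logarithmic factor.

We do not determine the speedup in the polylogarithmic window around $\sqrt N$. Theorem 1 bounds it there by $O(\log\log N)$, and by a constant when $B\ge\sqrt N$. The logarithmic powers are not optimized, and Theorems 2 and 3 are asymptotic statements.

The lower bounds average over the teacher, so they also hold in the worst case. They do not exclude gains on structured teachers, or for algorithms that reuse batches or observe activations or loss values.

## Appendix A. Algorithm pseudocode

**Algorithm 1: One epoch of spectral least squares**

*Data:* $W$, $\delta$, and the constant $c_\delta$ of Lemma 13.

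1. Query $\lceil(1+2\delta)d/B\rceil$ gradients at $W$. For each, compute the singular value decomposition $BG/\sqrt d=\sum_{i\le B}s_ia_ib_i^\top$ and set $A_i=\sqrt d\,a_ib_i^\top$.
2. Keep $(A_i,s_i)$ if $|\log(s_i/s_l)|\ge1/(B\log N)$ for all other $l$ in its batch.
3. Form $\mathcal M=\sum_{\rm kept}A_i\otimes A_i$, an operator on $\mathbb R^d$. Let $\mathcal E$ be the span of its eigenvectors with eigenvalue below $c_\delta d$.
4. Let $\Delta^{(1)}$ minimize $\sum_{\rm kept}(\langle A_i,E\rangle-s_i)^2$ over $E\in\mathcal E^\perp$.
5. Average $\lceil\delta d/B\rceil$ fresh gradients at $W$. Let $\Delta^{(2)}$ be the projection of this average onto $\mathcal E$.

*Result:* $W^+=W-\Delta^{(1)}-\Delta^{(2)}$.

## Appendix B. Information in a minibatch gradient

### B.1. Conventions and standard facts

By transposition, assume $N_{\rm out}=N$. Write $u=x_{\rm out}$, $v=x_{\rm in}$ and $z=u^\top\Delta v$. Let $\mathsf P_\Delta$ be the law of $H=BG=\sum_i z_iu_iv_i^\top$. All our constructions commute with rescaling, so we take $\|\Delta\|_{\rm F}=1$ in one-step estimates.

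Replacing $v$ by $\operatorname{sgn}(z)v$ does not change $zuv^\top$. We make this replacement throughout, so that $z>0$. Expectations of functions even in $v$ are unaffected.

We write $\mathsf h$ for differential entropy and $\gamma_s$ for the density of $N(0,s^2\mathrm{Id})$, with $\gamma=\gamma_1$. We use standard information inequalities [5] and concentration inequalities [2], together with the following facts.

**(F1)** For standard Gaussian $u,v$ and $\|A\|_{\rm F}=1$, the variable $y=u^\top Av$ is $|Av|$ times an independent standard Gaussian. Hence $\log|y|$ has density at most one. Since $|Av|^2$ is a convex combination of squared Gaussians, Jensen's inequality gives

$$\mathbb E\log|Av|\ge-1,\qquad\mathbb Ey^4\le9,\qquad\mathbb Ee^{|y|/2}\le3,\qquad\mathbb E|y|^{-a}\le C_a\quad(0<a<1).$$

**(F2)** [17] Every law $\nu$ has a coupling with $\gamma$ whose mean squared distance is at most $2\,\mathrm{KL}(\nu\|\gamma)$.

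**(F3)** [3] A nonzero polynomial $f$ of degree at most three satisfies $\gamma(|f|\le t\|f\|_{L^2(\gamma)})\le Ct^{1/3}$, in every dimension.

**(F4)** [18, Theorem 4.3] Let $\Omega$ and $\Psi$ be independent standard Gaussian matrices with $2k+1$ columns and $4k+3$ rows respectively. From $(\Omega,\Psi,\Delta\Omega,\Psi\Delta)$ one can compute $\widetilde\Delta$ with $\mathbb E\|\Delta-\widetilde\Delta\|_{\rm F}^2\le4\sum_{l>k}\sigma_l(\Delta)^2$.

**(F5)** (Chevet's inequality) If $Z$ is standard Gaussian with $n$ columns, then $\mathbb E\|AZ\|_{\rm op}\le\|A\|_{\rm F}+\sqrt n\|A\|_{\rm op}$.

### B.2. From one gradient to the whole run

We compare $\mathsf P_\Delta$ with a reference law that depends on a small sketch of $\Delta$. The sketch is used only in the analysis, so the algorithm cannot adapt to it.

**Lemma 6** *Let $\mathcal S$ be a random linear map of rank at most $m<d$. Suppose a law $\mathsf Q$, determined by $(\mathcal S,\mathcal S\Delta)$, satisfies $\mathbb E_{\mathcal S}\mathrm{KL}(\mathsf P_\Delta\|\mathsf Q)\le J$ for every $\Delta\ne0$. Then every gradient algorithm satisfies*

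$$\mathbb E\mathscr R(W_T)\ge\tfrac12(d-m)e^{-2JT/(d-m)}.$$

**Proof** Draw $\mathcal S$ independently of the run. Let $\mathcal Z$ consist of the seed, $\mathcal S$ and $\mathcal SW^\star$. The sketch of $\Delta_t=W_t-W^\star$ is determined by $(\mathcal Z,G_{\le t})$, while $\Delta_t$ is independent of $\mathcal S$. Therefore

$$I(W^\star;G_{t+1}\mid\mathcal Z,G_{\le t})\le\mathbb E\,\mathrm{KL}(\mathsf P_{\Delta_t}\|\mathsf Q)\le J.$$

Here $\Delta_t\neq0$ almost surely, since by induction the information accumulated so far is finite.

Given $\mathcal Z$, the projection of $W^\star$ onto a subspace of $\ker\mathcal S$ of dimension $D=d-m$ is standard Gaussian. Its entropy given $(\mathcal Z,G_{\le T})$ is thus at least $\frac D2\log(2\pi e)-JT$. It is at most $\frac D2\log(2\pi e\,\mathbb E\|\Delta_T\|_{\rm F}^2/D)$, by the Gaussian maximum entropy bound. ■

### B.3. Rotating the samples

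Fix $\varepsilon\le N^{-1/2}$. Let $\xi_i$ be independent and uniform on $[0,\varepsilon]$, and set

$$p_i=z_iu_i,\qquad q_i=z_ie^{-\xi_i}.$$

Let $X=(P,V)$ be the matrix with rows $(p_i,v_i)$. Then $H=P^\top V$ is unchanged by $X\mapsto OX$ for every orthogonal $O$.

The map $u\mapsto p$ has Jacobian $2z^N$ on $\{z>0\}$. Hence $(p,v,q)$ has density $\gamma_z(p)\gamma(v)/(\varepsilon q)$, with $z=(p^\top\Delta v)^{1/2}$, on the set

$$q^2<p^\top\Delta v<e^{2\varepsilon}q^2.\tag{2}$$

Consider a reference probability density of the form $\gamma_q(p)\gamma(v)\psi(q,p,v)$. Let $\mathsf Q_\psi$ be the law of $\sum_ip_iv_i^\top$ for $B$ independent draws from it.

**Lemma 7** *Let $O$ be a random orthogonal matrix such that replacing $X$ by $OX$ preserves each $\psi(q_i,p_i,v_i)$. Then*

$$\mathrm{KL}(\mathsf P_\Delta\|\mathsf Q_\psi)\le B\,\mathbb E\log\frac1{\varepsilon q\psi}+CBN\varepsilon^2-\mathrm{Gain}+\mathrm{Cost},\tag{3}$$

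*where*

$$\mathrm{Gain}=\mathsf h(OX\mid q)-\mathsf h(X\mid q),\qquad\mathrm{Cost}=\frac12\,\mathbb E\sum_i\frac{|(OP)_i|^2-|p_i|^2}{q_i^2}.$$

**Proof** We have

$$\mathbb E\log\frac{\gamma_z(p)}{\gamma_q(p)}=\frac N2\,\mathbb E(e^{2\xi}-1-2\xi)\le CN\varepsilon^2.$$

So the first two terms of (3) bound the divergence of $(X,q)$ from the product reference. Passing to $(OX,q)$ increases the entropy by Gain, and increases the expected negative log-density of the reference by Cost. Now apply data processing to $(OX,q)\mapsto H$. ■

We bound Gain by applying the next lemma conditionally, one rotation at a time.

**Lemma 8** *Let $X$ have finite entropy and second moment, and lie almost surely in a set $E$. Let $R$ be an independent orthogonal map with law $\mu$. Then*

$$\mathsf h(RX)-\mathsf h(X)\ge-\mathbb E\log\mu\{\widetilde R:\widetilde R^{-1}RX\in E\}.$$

**Proof** The left side equals $I(R;RX)$. The conditional law of $R$ given $RX$ is carried by the displayed set. A law carried by a set $A$ has divergence at least $-\log\mu(A)$ from $\mu$. ■

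## Appendix C. Lower bound at every batch size, Theorem 1

We first show that conditioning on the residual does not make linear forms too small.

**Lemma 9** *There is a function $\kappa\ge0$ with $\mathbb E\kappa(z)\le C$ such that, for all vectors $\ell_1,\ell_2$,*

$$\mathbb E\big[\log|\ell_1\cdot u+\ell_2\cdot v|\ \big|\ z\big]\ge\log|\ell_1|-\kappa(z).$$

**Proof** Work in the singular bases of $\Delta$ and put $a=\Delta v$. Given $(z,v)$, we can write $u=za/|a|^2+(\mathrm{Id}-aa^\top/|a|^2)g$ with $g$ standard Gaussian. Then $|a|^2(\ell_1\cdot u+\ell_2\cdot v)$ equals the cubic polynomial

$$f(v,g)=z\,\ell_1\cdot a+|a|^2\ell_2\cdot v+\big(|a|^2\ell_1-(\ell_1\cdot a)a\big)\cdot g.$$

Let $\|f\|$ be its norm in $L^2(\gamma)$, with $z$ fixed. The last term is orthogonal to the others, so

$$\|f\|^2\ge\sum_j\ell_{1j}^2\,\mathbb E_\gamma|a|^2(|a|^2-a_j^2)\ge|\ell_1|^2-|\Delta^\top\ell_1|^2.$$

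If $\sigma_1(\Delta)^2\le1/2$, this is at least $|\ell_1|^2/2$. Otherwise, the monomials $v_1^2v_j$ have coefficients $\sigma_1^2\ell_{2j}$, so the degree-three Hermite component gives $|\ell_2|\le C\|f\|$. The triangle inequality then gives $z|\Delta^\top\ell_1|\le C\|f\|$. In both cases $\|f\|\ge c\min(1,z)|\ell_1|$.

By (F3), $\mathbb E_\gamma(\|f\|/|f|)^{1/4}\le C$. The variational formula for KL gives

$$\mathbb E\big[\log(\|f\|/|f|)\mid z\big]\le4\,\mathrm{KL}(\mathrm{law}(v\mid z)\|\gamma)+C.$$

The mean of this divergence is $I(v;z)$. Computed before the sign change, it is $\mathsf h(z)-\mathsf h(z\mid v)\le-\mathbb E\log|a|\le1$. Take $\kappa(z)$ to be the right side above plus $C+\log_+(1/z)+\mathbb E[|a|^2\mid z]$. ■

**Proof of Theorem 1** Let $\mathcal S$ be one standard Gaussian linear functional and $\hat r=|\mathcal S\Delta|$. Take

$$\varepsilon=N^{-1/2},\qquad\psi(q)=\frac1{2q}e^{-|\log(q/\hat r)|}.\tag{4}$$

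By (F1), the first two terms of (3), averaged over $\mathcal S$, total at most $B\log(1/\varepsilon)+CB$.

Order the rows so that $q_1<\dots<q_B$, and put

$$g_i=\log\frac{q_i}{q_{i-1}},\qquad s_i=\frac{e^{-g_i}}{2(1+g_i/\varepsilon)}.$$

For $i=2,\dots,B$ in turn, rotate rows $i-1$ and $i$ by an angle $\theta_i$. Given $q$, the variables $\tan\theta_i$ are uniform on $[-s_i,s_i]$ and independent of each other and of $X$. Let $O$ be the product of these rotations.

*Cost.* Given $q$, the rows of $X$ are independent and centered. Write $\mathbb E[|p_j|^2\mid q]=q_j^2(N+e_j)$, so that $\mathbb E\sum_j|e_j|\le CB\sqrt N$. Put $x_{ij}=2\log(q_j/q_i)$. The matrix $(O_{ij}^2)$ is doubly stochastic, so $\sum_{ij} O_{ij}^2x_{ij}=0$ and

$$2\,\mathrm{Cost}=\mathbb E\sum_{i,j}O_{ij}^2\big[N(e^{x_{ij}}-1-x_{ij})+e_j(e^{x_{ij}}-1)\big].$$

Each neighboring pair is rotated once. Hence $|O_{ij}|$ is at most the product of the $s_l$ over $\min(i,j)<l\le\max(i,j)$, and

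$$O_{ij}^2\le4^{-|i-j|}e^{-|x_{ij}|}\big(1+|x_{ij}|/(2\varepsilon)\big)^{-2}.$$

It follows that $\mathrm{Cost}\le CB(N\varepsilon^2+\sqrt N\varepsilon)\le CB$.

*Gain.* Before step $i$, row $i$ is untouched and satisfies (2). Let $(p_c,v_c)$ be the current row $i-1$, and put

$$b_i=p_i^\top\Delta v_c+p_c^\top\Delta v_i.$$

Rotation by an angle $\phi$, with $s=\tan\phi$, changes $p_i^\top\Delta v_i$ by $s(b_i+as)/(1+s^2)$ for some $a$ independent of $s$. For $|\phi|\le1$, preserving (2) therefore requires $|s(b_i+as)|\le C\varepsilon q_i^2$.

Either $|b_i+as|\ge|b_i|/2$ or $|as|\ge|b_i|/2$. Thus $s$ lies in one of two intervals of length $C\varepsilon q_i^2/|b_i|$. The angle $\theta_i$ lies in $[-1/2,1/2]$ and has density at most $1/s_i$. Lemma 8 gives

$$\mathrm{Gain}\ge\sum_{i=2}^B\mathbb E\log\frac{s_i|b_i|}{C\varepsilon q_i^2}.\tag{5}$$

Given $q$, sample $i$ is independent of $(p_c,v_c)$. So Lemma 9 applies to $b_i$ with $\ell_1=z_i\Delta v_c$. For $i=2$ we have $v_c=v_1$. For $i>2$, projecting onto $\Delta v_{i-1}$ shows that

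$$|\Delta v_c|\ge|\Delta v_{i-1}|\cos\theta_{i-1}\,|1+a'\tan\theta_{i-1}|,$$

where $a'$ is independent of $\theta_{i-1}$ given $q$. Any symmetric uniform variable $Y$ satisfies $\mathbb E\log|1+Y|\ge-2$. With (F1), this yields $\sum_i\mathbb E\log(|b_i|/q_i^2)\ge-CB$.

To control the $s_i$, let $\tilde g_i=\arctan\log q_i-\arctan\log q_{i-1}$. Then $\sum_i\tilde g_i\le\pi$ and

$$g_i\le\tilde g_i(1+\log^2q_i)(1+\log^2q_{i-1}).$$

Jensen's inequality and (F1) give

$$-\sum_i\mathbb E\log s_i\le(B-1)\log(1+\sqrt N/B)+CB.$$

Substituting into (5) and (3),

$$\mathbb E_{\mathcal S}\mathrm{KL}(\mathsf P_\Delta\|\mathsf Q_\psi)\le\log\sqrt N+(B-1)\log\Big(1+\frac{\sqrt N}B\Big)+CB\le\frac B2\Big[\log\Big(1+\frac N{B^2}\Big)+C\Big].\tag{6}$$

Lemma 6 with $m=1$ finishes the proof. ■

## Appendix D. Optimality of SGD, Theorem 2

Put $\lambda=\log N$ and $k=\lceil\lambda^8\rceil$. We aim for $1/2+O(1/\lambda)$ nats per sample. An algorithm can make $\Delta$ have dominant singular directions. We will locate these with the sketch and use rotations that fix them.

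### D.1. Half a nat per sample

**Lemma 10** *Let $o$ be uniform on the unit sphere of $\mathbb R^n$. Let $S$ be symmetric and traceless, with $\eta:=1/n+\|S\|_{\rm op}^2/\|S\|_{\rm F}^2\le1/8$. For every vector $b$, the density of $o^\top So+b\cdot o$ is at most*

$$(1+C\eta)\frac{n}{\sqrt{4\pi}\,\|S\|_{\rm F}}.$$

**Proof** Let $g$ be standard Gaussian. The characteristic function of $(|g|^2,\ g^\top Sg+\sqrt n\,b\cdot g)$ at $(s,t)$ has modulus at most $\prod_j(1+4x_j^2)^{-1/4}$, where $x_j$ are the eigenvalues of $s\,\mathrm{Id}+tS$.

Set $r^2=\sum_jx_j^2=ns^2+t^2\|S\|_{\rm F}^2$. Cauchy–Schwarz gives $x_j^2\le\eta r^2$. By concavity of the logarithm, the product is at most $(1+4\eta r^2)^{-1/(4\eta)}$. Fourier inversion bounds the joint density by

$$\frac1{4\pi^2\sqrt n\|S\|_{\rm F}}\int_0^\infty2\pi r(1+4\eta r^2)^{-1/(4\eta)}\,dr=\frac1{4\pi\sqrt n\|S\|_{\rm F}(1-4\eta)}.$$

The density of $|g|^2$ at $n$ is $(1+O(1/n))/\sqrt{4\pi n}$. Condition on $|g|^2\in[n,n+a]$ and let $a\downarrow0$. ■

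Let $L$ have rank at most $k$, and let $\Pi_1,\Pi_2$ project onto its column and row spaces. Put

$$F=\Delta-L,\qquad\tau=\|F\|_{\rm F},\qquad F'=\Pi_1^\perp F\Pi_2^\perp=\Pi_1^\perp\Delta\Pi_2^\perp.$$

Let $\mathsf Q_{L,\hat\tau}$ be the law of $\sum_{i\le B}(u_i^\top Lv_i+\hat\tau g_i)u_iv_i^\top$, with all of $u_i,v_i,g_i$ independent standard Gaussians.

**Proposition 11** *Suppose $N$ is large, $B\ge\sqrt N\lambda^{15}$, and*

$$N^{-4}\le\tau\le2,\qquad\|F\|_{\rm op}\le2\lambda^{-3}\tau,\qquad\|F'\|_{\rm F}\ge(1-1/\lambda)\tau,\qquad|\hat\tau/\tau-1|\le1/\lambda.\tag{7}$$

*Then $\mathrm{KL}(\mathsf P_\Delta\|\mathsf Q_{L,\hat\tau})\le\frac B2(1+C/\lambda)$.*

**Proof** Take $\varepsilon=N^{-5}$ and $\psi=2\gamma_{\hat\tau}(q-p^\top Lv/q)$, so that $\mathsf Q_\psi=\mathsf Q_{L,\hat\tau}$. Since $q-p^\top Lv/q=e^\xi u^\top Fv-2z\sinh\xi$, we have

$$\mathbb E\log\frac1{\varepsilon q\psi}\le\mathbb E\,\Gamma(q)+\frac12+\frac C\lambda,\qquad\Gamma(q):=\log\frac{\sqrt{2\pi}\,\tau}{2\varepsilon q}.\tag{8}$$

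We construct rotations whose gain cancels $\Gamma$.

*Step 1: a Gaussian coupling.* Let $\zeta=(z,\xi,\Pi_1u,\Pi_2v)$, $u'=\Pi_1^\perp u$ and $v'=\Pi_2^\perp v$. We claim there is a standard Gaussian pair $(u^0,v^0)$ in these complementary spaces, independent of $\zeta$, such that

$$\mathbb E\,\omega\le C,\qquad\omega:=|u'-u^0|^2+|v'-v^0|^2.\tag{9}$$

Before the sign change, (F1) and (7) give

$$I(v';\zeta)=\mathsf h(z\mid\Pi_1u,\Pi_2v)-\mathsf h(z\mid\Pi_1u,v)\le\log\tau-\mathbb E\log|\Pi_1^\perp Fv|\le C.$$

Apply (F2) given $\zeta$ to obtain $v^0$, drawn independently of $u'$ given $(\zeta,v')$. Given $(\zeta,v')$, the vector $u'$ is standard Gaussian except that its coordinate along $\Pi_1^\perp Fv$ is fixed. Resample that coordinate to obtain $u^0$, at mean squared cost $2$. Finally, change the sign of $v^0$ together with that of $v$. This proves the claim. We couple each sample independently in this way.

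*Step 2: the rotations.* Partition the values of $\log q$ into bins of width $w=N^{-1/2}/\lambda$. List the rows in each bin in their original order. Let $\Lambda$ consist of the at most $2k$ columns of $X$ that give the coordinates of $\Pi_1p_i$ and $\Pi_2v_i$.

In each bin, take the positions $n\ge\lambda^{11}$ in increasing order. At position $n$, rotate the first $n$ rows by a fresh Haar element of the subgroup of $O(n)$ that fixes the columns of $\Lambda$ restricted to those rows. The product $O$ fixes $\Lambda$, and hence preserves $\psi$.

Apply Lemma 8 to the remaining columns, conditionally on $(q,\Lambda)$. Row $n$ is untouched before its step, and the subgroups are nested. By Haar invariance, this step gains at least $-\mathbb E\log m_n$, where

$$m_n=\mathbb P_o\big(q_n^2<o^\top Yo<e^{2\varepsilon}q_n^2\big),\qquad o=\Pi e_n+\sqrt{1-\Pi_{nn}}\,o'.$$

Here $Y=(p_i^\top\Delta v_j)_{i,j\le n}$ is formed from the original rows, and $\Pi$ projects onto the span of the restricted columns of $\Lambda$. The vector $o'$ is a uniform unit vector in $\ker\Pi$, which has dimension $n'\ge n-2k$. On this subspace,

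$$\Pi^\perp Y\Pi^\perp=\Pi^\perp ZU'F'V'^\top\Pi^\perp,$$

where $Z=\operatorname{diag}(z_i)$, and capital letters stack the first $n$ rows of the bin.

*Step 3: most rows are good.* Put $Y^0=U^0F'V^{0\top}$. Let $S$ and $S^0$ be the traceless symmetric parts of the compressions of $Y$ and $Y^0$ to $\ker\Pi$. Call the row at position $n$ *good* if $n\ge\lambda^{11}$ and:

- (a) $\Pi_{nn}\le1/\lambda$ and $\sum_{i\le n}\omega_i\le\lambda^2n$;
- (b) $\|U^0F'\|_{\rm op}$ and $\|F'V^{0\top}\|_{\rm op}$ are at most $C\lambda^{-3}\tau\sqrt n$;
- (c) $\|Y^0\|_{\rm op}\le n\tau/\lambda$ and $\|Y^0\|_{\rm F}\le\lambda n\tau$;
- (d) $\|S^0\|_{\rm F}\ge(1-C/\lambda)n\tau/\sqrt2$.

We show that the expected number of other rows is at most $CB/\lambda^2$. By (F1), this bound holds for rows with $|\log q|>\lambda$. The rest occupy at most $3\lambda/w$ bins. So at most $3\sqrt N\lambda^{13}\le3B/\lambda^2$ of them have position below $\lambda^{11}$.

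Given the bin assignments, the rows within a bin are exchangeable. Thus $\mathbb E\Pi_{nn}\le2k/n$, and $n^{-1}\sum_{i\le n}\omega_i$ has the same conditional mean as $\omega_n$. Markov's inequality and (9) handle (a).

For the other conditions, fix all the $\zeta_i$. Fact (F5) and Gaussian concentration give (b), both with probability $1-2e^{-n/2}$ and in $L^2$. They also give $\mathbb E\|Y^0\|_{\rm op}\le C\lambda^{-3}n\tau$. Since $\mathbb E\|Y^0\|_{\rm F}^2\le n^2\tau^2$, Markov's inequality handles (c). Finally,

$$\mathbb E\|S^0\|_{\rm F}^2=\big(\tfrac12n'(n'+1)-1\big)\|F'\|_{\rm F}^2.$$

The Gaussian Poincaré inequality and the $L^2$ form of (b) give $\operatorname{Var}\|S^0\|_{\rm F}\le Cn\tau^2$. Chebyshev's inequality handles (d).

*Step 4: the gain.* For a good row, (a), (b) and (7) give

$$\|U'F'V'^\top-Y^0\|_{\rm F}\le C\lambda^{-2}n\tau+2\lambda^{-1}n\tau.$$

Also $\|Z/q_n-\mathrm{Id}\|_{\rm op}\le Cw$. With (c), this gives $\|S/q_n-S^0\|_{\rm F}\le Cn\tau/\lambda$. Therefore

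$$\|S\|_{\rm F}\ge(1-C/\lambda)\,q_nn\tau/\sqrt2,\qquad\|S\|_{\rm op}\le Cq_nn\tau/\lambda.$$

As a function of $o'$, the quantity $o^\top Yo$ is $(1-\Pi_{nn})o'^\top So'$ plus an affine term. Lemma 10 yields $-\log m_n\ge\Gamma(q_n)-C/\lambda$.

For all other rows use $-\log m_n\ge0$. Since $\Gamma(q)\le C\lambda+|\log q|$, Step 3 and Cauchy–Schwarz give

$$\mathrm{Gain}\ge B\,\mathbb E\,\Gamma(q)-CB/\lambda.\tag{10}$$

*Step 5: the cost.* Consider a whole bin, with left endpoint $\log\bar q$. Put $A=\operatorname{diag}(\bar q^2/q_i^2-1)$, $D=\operatorname{diag}(z_i/\bar q)$ and $M=O^\top AO-A$. This bin contributes $\frac12\operatorname{Tr}(MDU'U'^\top D)$ to Cost.

We have $\operatorname{Tr}M=0$ and $\|M\|_{\rm op}+\|D-\mathrm{Id}\|_{\rm op}\le Cw$. Substitute $U'=U^0+(U'-U^0)$. Since $U^0$ is independent of $(M,D)$, the term quadratic in $U^0$ has mean $O(Nw^2)$ per row. By (9), the other terms total $O(B\sqrt Nw)$ in mean. Hence $\mathrm{Cost}\le CB/\lambda$.

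Combining this with (3), (8) and (10) proves the proposition. ■

### D.2. Proof of Theorem 2 for $B\le d/\lambda$

Let $\sigma_l$ be the singular values of $\Delta$, let $\tau_j^2=\sum_{l>j}\sigma_l^2$, and let $M=\lceil N^{3/2}\rceil$. The sketch has four independent parts:

1. The sketch of (F4), which gives $\widetilde\Delta$.
2. Standard Gaussian functionals $A_1,\dots,A_M$, which give $\widehat\Delta=\widetilde\Delta+M^{-1}\sum_l\langle A_l,\Delta-\widetilde\Delta\rangle A_l$.
3. Another $M$ such functionals, which give $\hat r(L)^2=M^{-1}\sum_l\langle A_l',\Delta-L\rangle^2$ for any known $L$.
4. The single functional of Appendix C.

Its rank is $m\le CN^{3/2}$. Let $L_j$ be the rank-$j$ truncation of $\widehat\Delta$.

Put $E=\Delta-\widetilde\Delta$. Splitting each $A_l$ along $E$ gives

$$\widehat\Delta-\Delta=(\chi/M-1)E+M^{-1}\sqrt\chi\,\|E\|_{\rm F}\,Z^\perp,$$

where $\chi\sim\chi_M^2$ and $Z^\perp$ is an independent standard Gaussian on $E^\perp$. So $\mathbb E\|\widehat\Delta-\Delta\|_{\rm op}\le CN^{-1/4}\tau_k$. Outside an event of probability $CN^{-1/8}$, we therefore have

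$$\|\widehat\Delta-\Delta\|_{\rm op}\le N^{-1/8}\tau_k,\qquad\|E\|_{\rm F}\le N^{1/8}\tau_k,\tag{11}$$

and each $\hat r(L_j)$ with $j<k$ estimates $\|\Delta-L_j\|_{\rm F}$ within relative error $1/\lambda$. Assume these bounds for now.

*Case 1: $\tau_k\ge2N^{-4}$.* Some $j<k$ has $\sigma_{j+1}\le\lambda^{-3}\tau_j$, since otherwise $\tau_k^2\le(1-\lambda^{-6})^k\le e^{-\lambda^2}$. Take $L=L_j$ and $\hat\tau=\hat r(L_j)$. Eckart–Young gives $\tau\ge\tau_j$. By (11),

$$\|F\|_{\rm op}\le\sigma_{j+1}+2N^{-1/8}\tau_k,\qquad\|F-F'\|_{\rm F}\le\sqrt{2k}\,N^{-1/8}\tau_k.$$

The second bound holds because $\widehat\Delta-L$ is supported on the complementary spaces. Since also $\|F'\|_{\rm F}\le1$, all of (7) holds, and Proposition 11 applies.

*Case 2: $\tau_k<2N^{-4}$.* Now $\|E\|_{\rm F}\le N^{-3}$. The density of one pair $(p,v)$ is $f_\Delta=\gamma_z(p)\gamma(v)$. Compare it with

$$(1-1/N)f_{\widetilde\Delta}+f_0/N,$$

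where $f_0=\gamma(v)\int\gamma_q(p)\psi(q)\,dq$, and $\psi$ is given by (4) with $\hat r=\|\widetilde\Delta\|_{\rm F}$.

If $|u^\top Ev|\le N^{-2}z$, then $p^\top\widetilde\Delta v=z^2(1+O(N^{-2}))$, and so

$$\log(f_\Delta/f_{\widetilde\Delta})\le C(N+|u|^2)/N^2.$$

By (F1), this condition fails with probability at most

$$\mathbb P(z<N^{-1/2})+\mathbb P(|u^\top Ev|>N^{-5/2})\le CN^{-1/4}.$$

Restricting the integral to $q\in[z,ze^{1/N}]$ shows that always $\log(f_\Delta/f_0)\le\lambda+C+|\log z|$. The divergence per sample is therefore $o(1)$. The resulting reference law for $H$ has divergence at most $B/2$.

*Conclusion.* Let $\mathsf Q$ be the uniform mixture of the laws $\mathsf Q_{L_j,\hat r(L_j)}$ for $0\le j<k$, the law from Case 2, and the law from Appendix C. Its divergence exceeds that of its best component by at most $\log(k+2)$. On the exceptional event use (6), whose functional is independent of that event. We obtain

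$$J\le\frac B2\Big(1+\frac C\lambda\Big)+\log(k+2)+CB\lambda N^{-1/8}\le\frac B2\Big(1+\frac{C'}\lambda\Big).$$

For $B\le d/\lambda$ we have $B/d\le(1+1/\lambda)\log(1+B/d)$. Lemma 6 now gives the theorem in this range. ■

### D.3. Proof of Theorem 2 for $B>d/\lambda$

We first bound the entropy of $H$ at the smaller batch size $M=\lceil N^{3/2}\rceil$. Use (4) with $\hat r=1$ and no rotation. By the proof of Lemma 7, the divergence of $(X,q)$ from the reference is at most $CM\lambda$.

Put $\Sigma=\sum_{i\le M}q_i^2v_iv_i^\top$ and $\Xi=H\Sigma^{-1/2}$. Under the reference, $\Xi$ is standard Gaussian given $(V,q)$. Under the true law, its mean conditional divergence from $\gamma$ is therefore at most $CM\lambda$. By (F2), $\mathbb E\|\Xi\|_{\rm F}^2\ge d-C\sqrt{dM\lambda}$. Hence

$$\mathsf h(H)\ge\mathsf h(\Xi\mid V,q)+\frac N2\,\mathbb E\log\det\Sigma\ge\frac d2\log(2\pi e)+\frac N2\,\mathbb E\log\det\Sigma-CN^{7/4}\lambda.$$

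We have $\Sigma\succeq e^{-2\varepsilon}M\Sigma_0$, where $\Sigma_0=M^{-1}\sum_iz_i^2v_iv_i^\top$. Since $\mathbb E\Sigma_0=\mathrm{Id}+2\Delta^\top\Delta$,

$$\mathbb E\|\Sigma_0-\mathrm{Id}\|_{\rm F}^2\le4+M^{-1}\mathbb Ez^4|v|^4\le C\sqrt N.$$

Also $\|\Sigma_0^{-1}\|_{\rm op}\le M\max_iz_i^{-2}\operatorname{Tr}(V^\top V)^{-1}$, and $\mathbb E\operatorname{Tr}(V^\top V)^{-1}=N'/(M-N'-1)\le1$. With (F1), this bounds the $L^2$ norm of $\log_+\|\Sigma_0^{-1}\|_{\rm op}$ by $C\lambda$.

Apply $\log x\ge-2|x-1|(1+\log_+(1/x))$ to the eigenvalues of $\Sigma_0$. Cauchy–Schwarz gives $\mathbb E\log\det\Sigma_0\ge-CN^{3/4}\lambda$. So at batch size $M$,

$$\mathsf h(H)\ge\frac d2\log(2\pi eM)-CN^{7/4}\lambda.$$

At batch size $B>d/\lambda$, apply the entropy power inequality to $\lfloor B/M\rfloor$ independent sub-batches. This gives

$$\mathsf h(H)\ge\frac d2\log(2\pi eB)-CN^{7/4}\lambda.$$

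Use part 3 of the sketch, and let $\mathsf Q$ be the centered Gaussian law with variance $\hat r(0)^2B(B+d')/d$ in each coordinate. We have $\mathbb E\|H\|_{\rm F}^2=B(B+d')$, $\mathbb E\log\hat r(0)^2\le0$ and $\mathbb E\hat r(0)^{-2}=M/(M-2)$. Thus

$$J\le\frac d2\log\frac{B+d'}d+CN^{7/4}\lambda\le\Big(1+\frac C\lambda\Big)\frac d2\log\Big(1+\frac Bd\Big).$$

Lemma 6 completes the proof. ■

## Appendix E. Spectral least squares, Theorem 3

Put $\theta=B\lambda^6/\sqrt N\le1/\lambda$. In each batch, order both the residuals $z_i$ and the singular values $s_i$ increasingly.

**Lemma 12** *The expected number of triples discarded from one batch is at most $CB/\lambda$, and*

$$\mathbb E\sum_{i\ \rm kept}\Big[(s_i-\langle A_i,\Delta\rangle)^2+d^{-1}\|A_i-u_iv_i^\top\|_{\rm F}^2\Big]\le CB\theta^2.$$

**Proof** Write $H/\sqrt d=\bar UZ\bar V^\top$, where $\bar U$ and $\bar V$ have columns $u_i/\sqrt N$ and $v_i/\sqrt{N'}$. Let their Gram matrices be $\mathrm{Id}+E_1$ and $\mathrm{Id}+E_2$. By Bernstein's inequality, (F1) and binomial tail bounds, the following hold with probability at least $1-N^{-100}$:

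- all entries of $E_1,E_2$ have modulus at most $\mu=\lambda/\sqrt N$;
- all $|u_l^\top\Delta v_{l'}|$ are at most $\lambda^2$;
- every interval of length $1/B$ contains at most $\lambda^2$ of the points $\log z_l$.

The sum in the lemma has $L^2$ norm $O(N^3)$, so the complementary event is negligible. Assume the three properties. Using $1/|1-e^x|\le1+1/|x|$ and summing over intervals of length $1/B$, we obtain, for all $s,r>0$,

$$\sum_{l:\,|\log(s/z_l)|\ge r}\frac{z_l}{|s-z_l|}\le C\Big(\lambda^3B+\frac{\lambda^2}r\Big).\tag{12}$$

Since $B\mu<1$, both Gram matrices are invertible. A singular triple $(s,\bar Ux,\bar Vy)$ therefore satisfies $Z(\mathrm{Id}+E_2)y=sx$ and $Z(\mathrm{Id}+E_1)x=sy$. With $\rho=\|x\|_1+\|y\|_1$, this implies

$$|s-z_l|(|x_l|+|y_l|)\le|sx_l-z_ly_l|+|sy_l-z_lx_l|\le\mu z_l\rho.\tag{13}$$

Divide by $|s-z_l|$, sum over $l$, and use (12). It follows that $\log s$ lies within $\nu=C\mu\lambda^2$ of some $\log z_l$.

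The same argument applies to $(\mathrm{Id}+tE_1)^{1/2}Z(\mathrm{Id}+tE_2)^{1/2}$ for $0\le t\le1$. By continuity in $t$, $\log s_i$ lies in the component of $\bigcup_l[\log z_l-\nu,\log z_l+\nu]$ that contains $\log z_i$. Since $2\nu\lambda^2<1/B$, each component contains at most $\lambda^2$ points. Hence

$$|\log(s_i/z_i)|\le2\nu\lambda^2\le\frac1{4B\lambda}.$$

An index is thus discarded only if another $\log z_l$ lies within $2/(B\lambda)$ of $\log z_i$. The density bound in (F1) proves the first claim.

For a kept index $i$, we have $|\log(s_i/z_l)|\ge1/(2B\lambda)$ for all $l\ne i$. By (12) and (13),

$$\sum_{l\ne i}(|x_l|+|y_l|)\le\vartheta\rho,\qquad\vartheta=C\mu\lambda^3B.$$

The singular vectors have unit length, so $|x|^2$ and $|y|^2$ are $1+O(B\mu)$. It follows that $\rho\le5$ and $|x_i|,|y_i|=1+O(\vartheta)$. By (13) with $l=i$, these two coordinates have the same sign, and $s_i=z_i(1+O(\vartheta))$.

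So $xy^\top-e_ie_i^\top$ has entrywise $\ell^1$ norm $O(\vartheta)$. Since $A_i=\sum_{l,l'}x_ly_{l'}u_lv_{l'}^\top$,

$$\|A_i-u_iv_i^\top\|_{\rm F}\le C\vartheta\sqrt d,\qquad|s_i-\langle A_i,\Delta\rangle|\le C\vartheta\lambda^2\le C\theta.\qquad■$$

**Lemma 13** *There is $c_\delta>0$ with the following property. For $n\le2d$ independent samples, with probability at least $1-C/d$, every set $I$ of at least $(1+\delta)d$ indices and every matrix $E$ satisfy*

$$\sum_{i\in I}(u_i^\top Ev_i)^2\ge4c_\delta d\,\|E\|_{\rm F}^2.$$

**Proof** Let $\Phi=\sup_{\|E\|_{\rm F}=1}\sum_{i\le n}|u_i^\top Ev_i|$. Symmetrization and contraction give $\mathbb E\Phi\le n+2\sqrt{nd}\le5d$. The Gaussian Poincaré inequality gives $\operatorname{Var}\Phi\le\mathbb E(\|U\|_{\rm op}^2+\|V\|_{\rm op}^2)\le Cd$. Thus $\Phi\le6d$ with probability at least $1-C/d$.

Choose $a<1$ with $a(1+\delta)>1$. Fix a unit matrix $E$ and a set $I$ of size $\lceil(1+\delta)d\rceil$. Since $e^{-x}\le x^{-a}$, Markov's inequality and (F1) give

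$$\mathbb P\Big(\sum_{i\in I}|u_i^\top Ev_i|\le12\epsilon d\Big)\le e^{12d}(C_a\epsilon^a)^{|I|}.$$

Take a union bound over at most $2^{2d}$ sets and an $\epsilon$-net of size $(3/\epsilon)^d$. For small enough $\epsilon=\epsilon(\delta)$, the total is at most $e^{-d}$. Together with $\Phi\le6d$, this gives $\sum_{i\in I}|u_i^\top Ev_i|\ge6\epsilon d$ for every unit $E$. Cauchy–Schwarz finishes the proof. ■

**Proof of Theorem 3** The epoch uses at most $(1+3\delta)d+2B\le(1+4\delta)d$ samples. Let $\Pi_{\mathcal E}$ project onto $\mathcal E$. Since $\mathcal M\succeq c_\delta d$ on the invariant subspace $\mathcal E^\perp$, Lemma 12 gives

$$\mathbb E\|\Delta^{(1)}-\Pi_{\mathcal E}^\perp\Delta\|_{\rm F}^2\le\frac1{c_\delta d}\,\mathbb E\sum_{\rm kept}(s_i-\langle A_i,\Delta\rangle)^2\le C_\delta\theta^2.\tag{14}$$

Next we show that $\mathcal E$ is small. The batches are independent, so Lemma 12 and Chebyshev's inequality show that at least $(1+\delta)d$ triples are kept, except with probability $C_\delta B/d$. On this event and that of Lemma 13, every unit $E\in\mathcal E$ satisfies

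$$\sum_{\rm kept}\langle A_i-u_iv_i^\top,E\rangle^2\ge\big(\sqrt{4c_\delta d}-\sqrt{c_\delta d}\big)^2=c_\delta d.$$

Sum over an orthonormal basis of $\mathcal E$ and apply Lemma 12. Including the exceptional events,

$$\mathbb E\dim\mathcal E\le C_\delta(\theta^2d+B)\le C_\delta'\theta^2d.$$

By (F1) and Cauchy–Schwarz, a single-sample gradient has variance at most $9$ in every unit direction. The gradients in step 5 of the algorithm are independent of $\mathcal E$, so

$$\mathbb E\|\Delta^{(2)}-\Pi_{\mathcal E}\Delta\|_{\rm F}^2\le\frac{9\,\mathbb E\dim\mathcal E}{\delta d}\le C_\delta\theta^2.\tag{15}$$

Adding (14) and (15), with $\theta^2=B^2\log^{12}N/N$, proves the theorem. ■
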